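# Convergence of the Block Biconjugate Gradient Algorithm with a Random Start and a Reverse Sweep

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a priori convergence bounds, valid for nonnormal and defective matrices, for the block biconjugate gradient algorithm followed by a second order iteration which reuses its parameters in reverse order. For block size one this combination is the conjugate gradient squared (CGS) algorithm. We assume exact arithmetic, a Gaussian shadow residual, and a block Krylov matrix of full rank. With a Gaussian initial guess, which is unnecessary for block size one, the residual after $k$ steps and the sweep satisfies, with high probability, the field of values bound for $2k$ steps of GMRES. As many outlying eigenvalues as the block has columns may be disregarded. With a random low rank preconditioner, the residual satisfies the pseudospectral bound for $2k$ steps. Both bounds hold up to a factor which is independent of $k$ and polynomial in the dimension, in the reciprocal of the failure probability, and in stated measures of conditioning. An example shows that without the sweep the residual can be exponentially large at a step at which the first bound is exponentially small.

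## 1. INTRODUCTION

An iterative method for a nonsymmetric linear system must usually give up either optimality or short recurrences, as the theorem of Faber and Manteuffel [7] makes precise. The GMRES algorithm [17] keeps optimality, and its convergence theory follows from that property. The biconjugate gradient algorithm of Lanczos [15] and Fletcher [8] keeps the short recurrences. It and its descendants often converge nearly as fast as GMRES, but they minimize nothing, and their success has been hard to explain.

O'Leary [16] introduced the block biconjugate gradient (B-BCG) algorithm and obtained the block conjugate gradient algorithm from it. For the latter she proved that $s$ columns remove the effect of $s-1$ separated eigenvalues from the rate of convergence. For the former she proved only finite termination in the absence of breakdown. She also suggested looking for other block second order methods by changing the matrix parameters in the recurrence. The convergence theory for positive definite matrices has since been carried much further; see [3, 18]. For general matrices, Sonneveld [19] introduced CGS, and block variants of related methods were developed in [6, 9]. Joubert [13] studied the avoidance of breakdown by a generic choice of the shadow residual, and Greenbaum [11] showed how strongly that choice can affect the iteration. The residual bounds of Freund and Nachtigal [10] and of Tong and Ye [22] contain quantities generated by the iteration itself. Sonneveld [20] proposed a statistical model for related methods with many random shadow vectors. We know of no a priori bound for these short recurrences which applies to general nonnormal matrices.

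The standard of comparison is clear. For a compact set $\Omega$ in the complex plane let

$$\varepsilon_m(\Omega)=\min\Big\{\max_{z\in\Omega}|p(z)| : \deg p\le m,\ p(0)=1\Big\}.$$

The relative residual after $m$ steps of GMRES is at most a constant times $\varepsilon_m(W(A))$, where $W(A)$ is the field of values [5]. It is also at most $\varepsilon_m(\Lambda_\rho)$ times the length of the boundary of $\Lambda_\rho$ divided by $2\pi\rho$, where

$$\Lambda_\rho=\{z:\sigma_{\min}(zI-A)\le\rho\}$$

is a pseudospectrum [23]. Neither bound involves a matrix of eigenvectors.

We obtain bounds of both kinds for short recurrences. The algorithm consists of $k$ steps of B-BCG with a Gaussian shadow residual, followed by $k$ steps of a block second order iteration, without inner products, which we call the reverse sweep. In exact arithmetic, and as long as the block Krylov matrix has full rank, the following statements hold with high probability:

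(1) If the initial guess is Gaussian, the residual is at most a polynomial factor times $\varepsilon_{2k}(\Omega)$. Here $\Omega$ is a neighborhood, not containing the origin, of the field of values which remains after at most $s$ eigenvalues are split off (Theorem 1). For $s=1$ any initial guess will do, and this is a bound for the unmodified CGS algorithm.

(2) If a small random matrix of rank $s$ is added to the identity and used as a preconditioner, the residual is at most a polynomial factor times $\varepsilon_{2k}(\Lambda_\rho)$, for any chosen $\rho\le\sigma_{\min}(A)/2$ (Theorem 2). This covers indefinite problems.

(3) The residual before the sweep does not satisfy the bound in (1), for any block size (Theorem 3).

The polynomial factors are specified in the theorems.

The proofs rest on three observations. The B-BCG algorithm computes an approximation to a matrix of bilinear forms, and the error after the sweep is a derivative, with respect to the shadow residual, of the error in that approximation. At a Gaussian point, the derivative of a rational function is seldom much larger than its value. Finally, the square of this particular value is bounded by $\varepsilon_{2k}$ times the derivative, up to a polynomial factor. Both must therefore be small.

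Section 2 contains the algorithms and their algebraic properties, and Sec. 3 the facts about Gaussian variables. Theorems 1, 2, and 3 are proved in Secs. 4, 5, and 6. Costs and open questions are discussed in Sec. 7.

All data are real. The matrix $A$ is nonsingular of order $n$, the right hand side $B\ne0$ is $n\times s$, and $X^*=A^{-1}B$. A Gaussian matrix has independent standard normal entries. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\kappa$ for the condition number, and $z-A$ for $zI-A$. A bar marks a shadow quantity and never denotes complex conjugation. If a matrix $\Delta$ depends on a matrix $G$, then $\|\nabla_G\Delta\|$ is the Euclidean norm of the array of all first derivatives of its entries with respect to those of $G$.

## 2. THE BLOCK BICONJUGATE GRADIENT ALGORITHM AND THE REVERSE SWEEP

We use the algorithm of [16] without preconditioning or rescaling of the directions.

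**ALGORITHM B-BCG.** Given $n\times s$ matrices $X^{(0)}$ and $G$, set $P^{(0)}=R^{(0)}=B-AX^{(0)}$ and $\bar P^{(0)}=\bar R^{(0)}=G$. For $j=0,1,\dots,k-1$ compute

$$X^{(j+1)}=X^{(j)}+P^{(j)}\alpha_j,$$

$$R^{(j+1)}=R^{(j)}-AP^{(j)}\alpha_j,\qquad \bar R^{(j+1)}=\bar R^{(j)}-A^T\bar P^{(j)}\bar\alpha_j,$$

$$P^{(j+1)}=R^{(j+1)}+P^{(j)}\beta_j,\qquad \bar P^{(j+1)}=\bar R^{(j+1)}+\bar P^{(j)}\bar\beta_j,$$

where

$$\alpha_j=(\bar P^{(j)T}AP^{(j)})^{-1}\bar R^{(j)T}R^{(j)},\qquad \bar\alpha_j=(P^{(j)T}A^T\bar P^{(j)})^{-1}R^{(j)T}\bar R^{(j)},$$

$$\beta_j=(\bar R^{(j)T}R^{(j)})^{-1}\bar R^{(j+1)T}R^{(j+1)},\qquad \bar\beta_j=(R^{(j)T}\bar R^{(j)})^{-1}R^{(j+1)T}\bar R^{(j+1)}.$$

The algorithm breaks down if one of the matrices to be inverted is singular. Otherwise, by [16, Lemma 1 and Theorem 1],

$$\bar R^{(i)T}R^{(j)}=\bar P^{(i)T}AP^{(j)}=0,\qquad i\ne j,\tag{1}$$

$$G^TA^jR^{(k)}=0,\qquad \bar R^{(k)T}A^jR^{(0)}=0,\qquad 0\le j<k.\tag{2}$$

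Write $K_j(Y)=[Y,AY,\dots,A^{j-1}Y]$, and define the moments $\mu_j=G^TA^jR^{(0)}$ for $j\ge-1$.

**LEMMA 1.** *If $K_k(R^{(0)})$ has rank $ks$, then $k$ steps can be taken without breakdown for all $G$ outside the zero set of a nonzero polynomial.*

*Proof.* For $1\le j\le k$ and $e=0,1$, let $\mathcal H_j^e=(\mu_{i+l+e})_{i,l=0}^{j-1}$. Since $A^eK_j(R^{(0)})$ has full column rank, some $G$ gives $\mu_e=\dots=\mu_{e+j-2}=0$ and $\mu_{e+j-1}=I$. For this $G$ the matrix $\mathcal H_j^e$ is block antitriangular and nonsingular. Thus each $\det\mathcal H_j^e$ is a nonzero polynomial in $G$.

Suppose that none of these determinants vanishes and that $j<k$ steps have been taken. The matrices $[R^{(0)},\dots,R^{(j)}]$ and $[P^{(0)},\dots,P^{(j)}]$ equal $K_{j+1}(R^{(0)})$ times nonsingular block triangular matrices, and similarly for the barred quantities. By (1), $\mathcal H_{j+1}^0$ and $\mathcal H_{j+1}^1$ are equivalent to block diagonal matrices with blocks $\bar R^{(i)T}R^{(i)}$ and $\bar P^{(i)T}AP^{(i)}$ respectively. These blocks are therefore nonsingular, and the next step can be taken. ∎

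The second half of the computation uses only the barred parameters.

**ALGORITHM RS (Reverse sweep).** Set $Y^{(k)}=X^{(k)}$, $U^{(k)}=R^{(k)}$, and $D^{(k)}=0$. For $j=k-1,\dots,0$ compute

$$D^{(j)}=U^{(j+1)}\bar\alpha_j^T+D^{(j+1)}\bar\beta_j^T,$$

$$Y^{(j)}=Y^{(j+1)}+D^{(j)},\qquad U^{(j)}=U^{(j+1)}-AD^{(j)}.$$

The result is $\hat X=Y^{(0)}$.

Here $U^{(j)}=B-AY^{(j)}$, so this is a block second order Richardson iteration with matrix parameters. It is also Clenshaw's recurrence [4] for a matrix polynomial, which we now identify.

The recurrences of B-BCG define $s\times s$ matrix polynomials $q(z)=\sum_{j=0}^kQ_jz^j$ and $\bar q(z)=\sum_{j=0}^k\bar Q_jz^j$, with $Q_0=\bar Q_0=I$, such that

$$R^{(k)}=\sum_jA^jR^{(0)}Q_j,\qquad \bar R^{(k)T}=\sum_j\bar Q_jG^TA^j.$$

Their entries are denoted by $q_{ab}(z)$ and $\bar q_{ab}(z)$.

**LEMMA 2.** *The residual after the sweep is*

$$B-A\hat X=\sum_jA^jR^{(k)}\bar Q_j.\tag{3}$$

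*For $s=1$ it equals $q(A)^2R^{(0)}$, the residual after $k$ steps of CGS.*

*Proof.* For a matrix polynomial $f(z)=\sum F_iz^i$ write $U\circ f=\sum A^iUF_i$. The polynomials belonging to $\bar R^{(j)T}$ and $\bar P^{(j)T}$ satisfy $\bar q^{(0)}=\bar p^{(0)}=I$ and

$$\bar q^{(j)}=\bar q^{(j-1)}-z\bar\alpha_{j-1}^T\bar p^{(j-1)},\qquad \bar p^{(j)}=\bar q^{(j)}+\bar\beta_{j-1}^T\bar p^{(j-1)}.$$

Put $Z_j=U^{(j+1)}\circ\bar q^{(j)}-(AD^{(j)})\circ\bar p^{(j)}$. For $1\le j<k$, the second recurrence and then the first give

$$Z_j=U^{(j)}\circ\bar q^{(j)}-(AD^{(j)}\bar\beta_{j-1}^T)\circ\bar p^{(j-1)}=Z_{j-1}.$$

Since $Z_{k-1}=R^{(k)}\circ\bar q$ and $Z_0=U^{(0)}$, Eq. (3) follows. For $s=1$ the barred and unbarred parameters agree, so $\bar q=q$. The CGS algorithm is defined by the residual polynomial $q^2$ [19]. ∎

The central object of the analysis is the $s\times s$ matrix

$$\Delta=G^T(X^*-X^{(k)})=G^TA^{-1}R^{(k)}.$$

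For $s=1$ this is the error in the biconjugate gradient approximation of a bilinear form, studied by Strakoš and Tichý [21].

**LEMMA 3.** *Suppose that there is no breakdown. Then $\Delta$ is the Schur complement of the trailing block $\mathcal H_k^1$ in $(\mu_{i+j-1})_{i,j=0}^k$, and $\Delta=\bar R^{(k)T}A^{-1}R^{(0)}$. If a dot denotes the derivative under a variation of the data, then*

$$\dot\Delta=\sum_{i,j}\bar Q_i\,\dot\mu_{i+j-1}\,Q_j.\tag{4}$$

*In particular,*

$$\|\nabla_G\Delta\|^2=\sum_{a,c}\|\bar q_{ac}(A)A^{-1}R^{(k)}\|_F^2,\tag{5a}$$

$$\|\nabla_{X^{(0)}}\Delta\|^2=\sum_{c,b}\|\bar R^{(k)T}q_{cb}(A)\|_F^2,\tag{5b}$$

*and*

$$\|X^*-\hat X\|_F\le\sqrt s\,\|\nabla_G\Delta\|.\tag{6}$$

*Proof.* The conditions (2) say that $\sum_j\mu_{i+j-1}Q_j=0$ for $1\le i\le k$ and $\sum_i\bar Q_i\mu_{i+j-1}=0$ for $1\le j\le k$. Hence $\sum_j\mu_{j-1}Q_j$, $\sum_i\bar Q_i\mu_{i-1}$, and $\sum_{i,j}\bar Q_i\mu_{i+j-1}Q_j$ all equal the Schur complement. Differentiate the last expression. The terms containing derivatives of $Q_j$ or $\bar Q_i$ vanish by the same conditions, because $Q_0$ and $\bar Q_0$ are constant. This proves (4).

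A variation $H$ of $G$ gives $\dot\Delta=\sum_i\bar Q_iH^TA^{i-1}R^{(k)}$, that is,

$$\dot\Delta_{ab}=\sum_c(He_c)^T\bar q_{ac}(A)A^{-1}R^{(k)}e_b,$$

where $e_c$ is a coordinate vector. This is (5a). A variation $H$ of $X^{(0)}$ gives $\dot\Delta=-\sum_j\bar R^{(k)T}A^jHQ_j$, and (5b) follows in the same way. By (3), column $c$ of $X^*-\hat X$ is $\sum_a\bar q_{ac}(A)A^{-1}R^{(k)}e_a$. The Cauchy–Schwarz inequality now gives (6). ∎

We shall also use the rational matrix functions

$$F(z)=G^T(z-A)^{-1}R^{(0)},\qquad \chi(z)=G^T(z-A)^{-1}R^{(k)},\qquad \bar\chi(z)=\bar R^{(k)T}(z-A)^{-1}R^{(0)}.$$

**LEMMA 4.** *In the absence of breakdown:*

(a) *$\chi(0)=\bar\chi(0)=-\Delta$, and both functions are $O(z^{-k-1})$ at infinity.*

(b) *$Fq-\chi$ and $\bar qF-\bar\chi$ are polynomials.*

(c) *For every scalar polynomial $p$ of degree at most $k$,*

$$p(z)\chi(z)=G^T(z-A)^{-1}p(A)R^{(k)},\qquad p(z)\bar\chi(z)=\bar R^{(k)T}p(A)(z-A)^{-1}R^{(0)}.$$

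*Proof.* Part (a) follows from Lemma 3, the Neumann series, and (2). For (b) and (c) use

$$z^j(z-A)^{-1}-(z-A)^{-1}A^j=\sum_{i<j}z^{j-1-i}A^i.$$

The right hand side is a polynomial in $z$, and in (c) its contribution vanishes by (2). ∎

## 3. TWO PROPERTIES OF GAUSSIAN VARIABLES

The inequality (7) below is essentially a lemma of Kane [14]. We include a proof.

**LEMMA 5.** *Let $\xi$ be a Gaussian vector. Let the entries of an $s\times s$ matrix $\Delta(\xi)$ be rational functions with a common denominator, all numerators and the denominator being real polynomials of degree at most $d$. Then with probability at least $1-\delta$,*

$$\|\nabla_\xi\Delta\|\le32s^2d^2\delta^{-1}\|\Delta\|_F.$$

*Proof.* We first show that a nonzero real polynomial $u$ of degree at most $d$ satisfies

$$\Pr\{\|\nabla u(\xi)\|>t|u(\xi)|\}\le8d^2/t.\tag{7}$$

Let $\xi'$ be an independent copy of $\xi$, and put $T(\theta)=u(\xi\cos\theta+\xi'\sin\theta)$. Almost surely $e^{id\theta}T(\theta)$ is a nonzero polynomial in $e^{i\theta}$, with at most $2d$ zeros $z_j$. Since $T'/T$ is real,

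$$|T'(\theta)/T(\theta)|\le\sum_j|e^{i\theta}-z_j|^{-1}.$$

If $\theta$ is uniformly distributed and $\eta\le1$, then $|e^{i\theta}-z_j|<\eta$ has probability at most $\eta/2$. Taking $\eta=2d/t$ gives $\Pr\{|T'|>t|T|\}\le2d^2/t$, and this bound is trivial if $2d/t>1$.

For each $\theta$, the pair $(T,T')$ has the distribution of $(u(\xi),\xi'^T\nabla u(\xi))$. Given $\xi$, we have $|\xi'^T\nabla u|\ge\|\nabla u\|/2$ with probability at least $1/2$. This proves (7).

Apply (7), with $t=16s^2d^2/\delta$, to the denominator and to the nonzero numerators. Outside an event of probability $\delta$, every entry then satisfies $\|\nabla\Delta_{ab}\|\le2t|\Delta_{ab}|$. ∎

**LEMMA 6.** *If $Z$ is the sum of a fixed and a Gaussian matrix of order $\ell$, then $\|Z^{-1}\|\le\ell^{3/2}/\delta$ with probability at least $1-\delta$.*

*Proof.* The distance from a given column to the span of the others is less than $\delta/\ell$ with probability at most $\delta/\ell$. The reciprocals of these distances are the norms of the rows of $Z^{-1}$. ∎

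## 4. CONVERGENCE IN TERMS OF THE FIELD OF VALUES

Lemma 5 bounds the derivatives of $\Delta$ by $\Delta$. Through (5) and Lemma 4(c), it will bound the products $\|\bar q(z)\|\,\|\chi(z)\|$ and $\|q(z)\|\,\|\bar\chi(z)\|$. What we need is a bound on $\|\chi(z)\|\,\|\bar\chi(z)\|$. The next lemma supplies the link.

**LEMMA 7.** *Let $\psi_1$ and $\psi_2$ be scalar functions which are analytic on and outside a circle and vanish at infinity. Suppose that $u_1-\psi_1$ and $u_2-\psi_2$ are polynomials. Then, in the mean square norm on the circle,*

$$\|\psi_1\psi_2\|_2\le\|u_1\psi_2\|_2+\|\psi_1u_2\|_2.$$

*Proof.* On the circle, $\psi_1$ and $\psi_2$ have only negative Fourier modes, and a polynomial has only nonnegative ones. Let $h=\psi_1\operatorname{conj}(\psi_2)$, where conj is complex conjugation. Then $h-u_1\operatorname{conj}(\psi_2)$ has only positive modes, so the part of $h$ with nonpositive modes has norm at most $\|u_1\psi_2\|_2$. Likewise $h-\psi_1\operatorname{conj}(u_2)$ has only negative modes, so the part of $h$ with positive modes has norm at most $\|\psi_1u_2\|_2$. ∎

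**THEOREM 1.** *Let $S^{-1}AS=\operatorname{diag}(A_0,A_1)$, where $S$ is real and $A_1$ has order $\ell$, with $0\le\ell\le s$ and $\ell<n$. Let $0<\rho\le\|A\|$, and suppose that*

$$\Omega=\{z:\operatorname{dist}(z,W(A_0))\le\rho\}$$

*does not contain the origin. Let $k\ge1$ be such that $K_k(Y)$ has rank $ks$ for some $n\times s$ matrix $Y$. Start Algorithm B-BCG with $\bar R^{(0)}=G$ and $X^{(0)}=(\|B\|/\|A\|)\Gamma$, where $G$ and $\Gamma$ are independent Gaussian matrices.*

*Then almost surely there is no breakdown in $k$ steps. For $0<\delta<1$, the result of the reverse sweep satisfies, with probability at least $1-\delta$,*

$$\|B-A\hat X\|\le\Theta^C\,\varepsilon_{2k}(\Omega)\,\|B\|,\qquad \Theta=\frac{2n\,\kappa(A)\,\kappa(S)\,\|A\|}{\rho\,\delta},\tag{8}$$

*where $C$ is an absolute constant.*

**NOTE.** The choice $S=I$, $\ell=0$ gives a bound in terms of $W(A)$ for every matrix whose field of values excludes the origin. The algorithm does not use $S$, $\rho$, or $\delta$. If $A$ is nonderogatory, the rank condition holds for all $k\le n/s$. For symmetric positive definite $A$ one may put any $s$ eigenvalues into $A_1$, with $\kappa(S)=1$. In this sense (8) is a nonsymmetric counterpart of [16, Theorem 5].

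*Proof.* Since $R^{(0)}$ has a density, $K_k(R^{(0)})$ has full rank almost surely, and Lemma 1 excludes breakdown. Scale so that $\|A\|=\|B\|=\|S\|=1$. We write $x\lesssim y$ if $x\le\Theta^cy$ for an absolute constant $c$. Note that $ks\le n$.

Partition

$$G^TS=(G_0,G_1),\qquad S^{-1}R^{(0)}=\begin{pmatrix}Y_0\\Y_1\end{pmatrix},$$

where $G_1$ is $s\times\ell$ and $Y_1$ is $\ell\times s$. We claim that with probability at least $1-\delta$ these two matrices have rank $\ell$ and

$$\|G\|,\ \|\Gamma\|,\ \|G_1^+\|,\ \|Y_1^+\|\lesssim1,\qquad \|\nabla_G\Delta\|,\ \|\nabla_{X^{(0)}}\Delta\|\lesssim\|\Delta\|_F,\tag{9}$$

where the plus sign denotes the pseudoinverse.

The bounds on $G$ and $\Gamma$ follow from Markov's inequality. The matrix $G_1$ is a Gaussian matrix times a fixed square matrix whose inverse has norm at most $\kappa(S)$. The matrix $Y_1$ is a fixed square matrix, whose inverse has norm at most $\kappa(A)$, times the sum of a fixed and a Gaussian matrix. Lemma 6, applied to $\ell\times\ell$ submatrices, bounds both pseudoinverses. Finally, the moments have degree at most two in $(G,\Gamma)$. By Lemma 3, we may apply Lemma 5 with $d=2(ks+1)$. This proves the claim, and we assume (9) from now on.

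We next remove the poles at the eigenvalues of $A_1$. Put

$$L(z)=I-zG_1A_1^{-1}G_1^+,\qquad \bar L(z)=I-zY_1^+A_1^{-1}Y_1,$$

with $L=\bar L=I$ if $\ell=0$. Since $G_1^+G_1=Y_1Y_1^+=I$, we have

$$V(z):=L(z)G^T(z-A)^{-1}=\big(L(z)G_0(z-A_0)^{-1},\ -G_1A_1^{-1}\big)S^{-1},$$

$$\bar V(z):=(z-A)^{-1}R^{(0)}\bar L(z)=S\begin{pmatrix}(z-A_0)^{-1}Y_0\bar L(z)\\-A_1^{-1}Y_1\end{pmatrix}.$$

These functions are analytic outside $W=W(A_0)$. Because $\|(z-A_0)^{-1}\|\le1/\operatorname{dist}(z,W)$ and $|z|\le\operatorname{dist}(z,W)+\kappa(S)$,

$$\|V(z)\|,\ \|\bar V(z)\|\lesssim1\qquad\text{if }\operatorname{dist}(z,W)\ge\rho/4.\tag{10}$$

Define $\psi=L\chi=VR^{(k)}$ and $\bar\psi=\bar\chi\bar L=\bar R^{(k)T}\bar V$. By Lemma 4, both are $O(z^{-k})$ at infinity and both equal $-\Delta$ at the origin. Moreover

$$VR^{(0)}q-\psi\quad\text{and}\quad\bar qG^T\bar V-\bar\psi\quad\text{are polynomials.}\tag{11}$$

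Lemma 4(c) gives $\bar q_{ac}\psi=V\bar q_{ac}(A)R^{(k)}$ and $q_{cb}\bar\psi=\bar R^{(k)T}q_{cb}(A)\bar V$. Hence (5), (9), and (10) imply

$$\|\bar q(z)\|\,\|\psi(z)\|+\|q(z)\|\,\|\bar\psi(z)\|\lesssim\|\Delta\|_F\qquad\text{if }\operatorname{dist}(z,W)\ge\rho/4.\tag{12}$$

Let $\Delta_{ab}$ be an entry of $\Delta$ of largest modulus, and put $f=\psi_{ab}\bar\psi_{ab}$. We bound $f$ at an arbitrary point $z_1$ of the boundary of $\Omega$. Let $z_2$ be the point of $W$ nearest to $z_1$, and set

$$r=8\kappa(S)^2/\rho,\qquad z_0=z_2-r(z_1-z_2)/\rho.$$

The set $W$ is convex and has diameter at most $2\kappa(S)$. Every $x\in W$ therefore satisfies

$$|x-z_0|^2\le r^2+4\kappa(S)^2\le(r+\rho/4)^2.$$

Thus (10) and (12) hold on and outside the circle $|z-z_0|=r+\rho/2$, and $z_1$ lies outside this circle at distance $\rho/2$.

Apply Lemma 7 with $\psi_1=\psi_{ab}$, $\psi_2=\bar\psi_{ab}$, $u_1=(VR^{(0)}q)_{ab}$, and $u_2=(\bar qG^T\bar V)_{ab}$. By (10)–(12), $\|f\|_2\lesssim\|\Delta\|_F$ on the circle. Cauchy's formula for the exterior of the circle then gives

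$$|f(z_1)|\le\frac{2r+\rho}{\rho}\,\|f\|_2\lesssim\|\Delta\|_F.$$

Now let $p$ be a polynomial attaining $\varepsilon_{2k}(\Omega)$. Since $f=O(z^{-2k})$, the function $pf$ is analytic outside $\Omega$, including the point at infinity. By the maximum principle,

$$s^{-2}\|\Delta\|_F^2\le|f(0)|\lesssim\varepsilon_{2k}(\Omega)\|\Delta\|_F.$$

Therefore $\|\Delta\|_F\lesssim\varepsilon_{2k}(\Omega)$. The inequalities (6) and (9) complete the proof. ∎

For a single vector, only the shadow residual has to be random.

**COROLLARY 1.** *Let $s=1$, and let $S$, $\Omega$, and $\Theta$ be as in Theorem 1. Let $r^{(0)}$ be any fixed initial residual for which $K_k(r^{(0)})$ has rank $k$. Then CGS with a Gaussian shadow residual almost surely does not break down in $k$ steps, and with probability at least $1-\delta$ its residual after these steps has norm at most*

$$\Theta^C\varepsilon_{2k}(\Omega)\|r^{(0)}\|.$$

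*Proof.* Scale so that $\|A\|=\|r^{(0)}\|=1$. Now $\bar q=q$ and $\bar\chi=\chi$, so in the preceding proof we may take $\bar\psi=\psi$ and $u_2=u_1$. Then $Y_1$ and $\nabla_{X^{(0)}}\Delta$ are not used, and Lemma 5 is applied to $G$ alone. ∎

These $k$ steps require $2k$ products with $A$ and none with $A^T$. Apart from the factor $\Theta^C$ and the enlargement of the field of values by $\rho$, the bound is the one which GMRES satisfies after the same number of products.

## 5. PRECONDITIONING AND CONVERGENCE IN TERMS OF PSEUDOSPECTRA

The circles used above confine that argument to convex sets. We can dispense with them by introducing a different source of randomness. Algorithm B-BCG was stated in [16] with a preconditioner $M$. If $M-I$ is a random matrix whose columns lie in the range of $R^{(0)}$, then differentiation with respect to $M$ bounds $\|\chi\|\,\|\bar\chi\|$ directly.

**THEOREM 2.** *Let $A$ be any nonsingular matrix, and let $X^{(0)}$ be fixed. Suppose that $K_k(R^{(0)})$ has rank $ks$, where $k\ge1$. Let $0<\rho\le\sigma_{\min}(A)/2$ and $0<\delta<1$. With independent Gaussian $n\times s$ matrices $G$ and $\Gamma$, put*

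$$M=I+tR^{(0)}\Gamma^T,\qquad t=\frac{\rho\,\delta}{4n\|A\|\,\|R^{(0)}\|}.$$

*Apply $k$ steps of B-BCG, with shadow residual $G$ and initial guess zero, and then the reverse sweep, to the system $AMY=R^{(0)}$. Call the result $\hat Y$, and put $\hat X=X^{(0)}+M\hat Y$.*

*Then almost surely there is no breakdown, and with probability at least $1-\delta$,*

$$\|B-A\hat X\|\le\Theta^C\,\varepsilon_{2k}(\Lambda_\rho)\,\|R^{(0)}\|,\qquad\Theta=\frac{2n\|A\|}{\rho\,\delta}.\tag{13}$$

*Here $\Lambda_\rho$ is the pseudospectrum of $A$, and $C$ is an absolute constant.*

*Proof.* Scale so that $\|A\|=\|R^{(0)}\|=1$, and use $\lesssim$ with the present $\Theta$. Write $\tilde A=AM$. All objects of Sec. 2 now refer to $\tilde A$, and $B-A\hat X=R^{(0)}-\tilde A\hat Y$.

The determinant of $M$ and the determinants in the proof of Lemma 1 are polynomials in $(G,\Gamma)$ which do not vanish identically when $\Gamma=0$. So almost surely $\tilde A$ is nonsingular and there is no breakdown.

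For $0\le j<2k$, the moment $\mu_j$ is a polynomial of degree at most $2k$ in $(G,\Gamma)$. With $T=I+t\Gamma^TR^{(0)}$ we have $M^{-1}=I-tR^{(0)}T^{-1}\Gamma^T$, so $(\det T)\mu_{-1}$ is a polynomial of degree at most $s+1$. By Lemma 3, we may apply Lemma 5 with $d=2k(ks+1)+s+1$. Together with Markov's inequality, this shows that with probability at least $1-\delta$,

$$\|G\|,\ \|\Gamma\|\le2n/\delta,\qquad\|\nabla_G\Delta\|,\ \|\nabla_\Gamma\Delta\|\lesssim\|\Delta\|_F.\tag{14}$$

Assume (14). Then $\|\tilde A-A\|\le\rho/2$, and $\|\tilde A\|,\|T\|\le2$. Consequently

$$\|(z-\tilde A)^{-1}\|\le2/\rho\qquad\text{if }\sigma_{\min}(z-A)\ge\rho.\tag{15}$$

On the boundary $\partial\Lambda_\rho$ we have $\sigma_{\min}(z-A)=\rho$ and $\rho\le|z|\le2$. By (5a) and Lemma 4(c),

$$\|\bar q(z)\|\,\|\chi(z)\|\lesssim\|\Delta\|_F,\qquad z\in\partial\Lambda_\rho.\tag{16}$$

We now compute the derivative with respect to $\Gamma$. Since $MR^{(0)}=R^{(0)}T$, the variation $\dot\Gamma=t^{-1}HT^T$ gives $\dot{\tilde A}=\tilde AR^{(0)}H^T$. With $v(z)=(z-\tilde A)^{-1}R^{(0)}$, it follows that

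$$\dot F=G^T(z-\tilde A)^{-1}\tilde AR^{(0)}H^Tv=(zF-\mu_0)H^Tv.$$

For $j\ge-1$, the moment $\mu_j$ is the integral of $z^jF(z)/(2\pi i)$ over a contour enclosing the spectrum of $\tilde A$ but not the origin. Equation (4) therefore becomes

$$\dot\Delta=\frac1{2\pi i}\oint\bar q\,(zF-\mu_0)\,H^Tv\,q\,\frac{dz}z.$$

By Lemma 4(b) there is a matrix polynomial $w$, of degree at most $k$, such that

$$\bar q\,(zF-\mu_0)=z\bar\chi+w.\tag{17}$$

The term $z\bar\chi$ contributes the integral of $\bar\chi H^Tvq$. This function has all of its poles inside the contour and is $O(z^{-2})$ at infinity, so its integral is zero. The remaining term gives

$$\dot\Delta_{ab}=\sum_c(He_c)^Tw_{ac}(\tilde A)\tilde A^{-1}R^{(k)}e_b.$$

Since $H$ is arbitrary and $\|\dot\Gamma\|_F\le2\|H\|_F/t$, the bound (14) yields $\|w_{ac}(\tilde A)R^{(k)}\|\lesssim\|\Delta\|_F$ for all $a$ and $c$. By Lemma 4(c) and (15),

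$$\|w(z)\|\,\|\chi(z)\|\lesssim\|\Delta\|_F,\qquad z\in\partial\Lambda_\rho.\tag{18}$$

On $\partial\Lambda_\rho$ we also have $\|zF-\mu_0\|\lesssim1$ and $|z|^{-1}\lesssim1$. Combining (16), (17), and (18), we obtain

$$\|\bar\chi(z)\|\,\|\chi(z)\|\lesssim\|\Delta\|_F,\qquad z\in\partial\Lambda_\rho.$$

Let $\Delta_{ab}$ be an entry of largest modulus, and let $p$ attain $\varepsilon_{2k}(\Lambda_\rho)$. By (15) and Lemma 4(a), the function $p\chi_{ab}\bar\chi_{ab}$ is analytic on the closure of the complement of $\Lambda_\rho$ and vanishes at infinity. The maximum principle, on the component of that complement which contains the origin, gives

$$s^{-2}\|\Delta\|_F^2\lesssim\varepsilon_{2k}(\Lambda_\rho)\|\Delta\|_F.$$

The result follows from (6) and (14). ∎

For $s=1$, a product with $M$ costs one inner product and one vector update. With this change, CGS satisfies the pseudospectral bound for every nonsingular matrix, up to the factor in (13).

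## 6. AN EXAMPLE IN WHICH THE SWEEP IS NECESSARY

One might expect (8) to follow from a bound of order $\varepsilon_k(\Omega)$ on $R^{(k)}$ itself. No such bound exists, even when all but $3s$ of the coordinates belong to a diagonal matrix.

Let $\lambda=10^4$, $\eta=2000^{-m}$, and $\lambda_i=1+i/m$ for $i=1,\dots,m$. Define

$$A'=\operatorname{diag}(\lambda I+N,\lambda_1,\dots,\lambda_m),\qquad N=\begin{pmatrix}0&0&0\\1&0&0\\0&\eta&0\end{pmatrix},\qquad A=A'\otimes I_s.$$

For every $m$, the field of values of $A$ lies in the rectangle $1\le\operatorname{Re}z\le\lambda+1$, $|\operatorname{Im}z|\le1$.

**THEOREM 3.** *Fix $s$, let $k=m+2$, and start the algorithm for this matrix and any $B\neq0$ as in Theorem 1. There is an absolute constant $\theta<1$ such that, with probability tending to one as $m\to\infty$,*

$$\|R^{(k)}\|\ge2^k\|B\|\qquad\text{and}\qquad\|B-A\hat X\|\le\theta^k\|B\|.$$

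*Proof.* The matrix $A'$ has a cyclic vector $y$, so the rank condition holds with $Y=y\otimes I_s$. The neighborhood of radius $1/2$ of the rectangle lies in a fixed disk which excludes the origin. The second inequality therefore follows from Theorem 1 with $S=I$, $\ell=0$, $\rho=1/2$, and $\delta=1/m$.

For the first, let $\|B\|=1$, and let $\lesssim$ now allow a factor polynomial in $m$. Partition $G$ and $R^{(0)}$ into $s\times s$ blocks $g_i$ and $b_i$, $i=1,\dots,m+3$. By Lemma 6 and Markov's inequality, with probability tending to one all of these blocks and their inverses have norms $\lesssim1$.

Let $\phi_0(z)=\prod_i(z-\lambda_i)$ and $\phi(z)=(z-\lambda)^3\phi_0(z)$. Both $\nu=\phi F$ and $\phi\chi$ are polynomials. Since $\deg\phi=k+1$, Lemma 4(a) shows that $\phi\chi$ is a constant matrix $Z$. By Lemma 4(b),

$$\nu q\equiv Z\pmod\phi.\tag{19}$$

We have $\nu(\lambda_i)=\phi'(\lambda_i)g_{i+3}^Tb_{i+3}$. Near $\lambda$, with $\zeta=z-\lambda$,

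$$\nu=\phi_0\,\tau+O(\zeta^3),\qquad\tau=\eta g_3^Tb_1+(g_2^Tb_1+\eta g_3^Tb_2)\zeta+\Big(\sum_{i=1}^3g_i^Tb_i\Big)\zeta^2.$$

Expand $q/\phi$ in partial fractions and set $z=0$. By (19) and $q(0)=I$, the matrix $Z$ is nonsingular and

$$Z^{-1}=-\phi(0)\sum\operatorname{Res}\frac{\nu(z)^{-1}}{z\phi(z)},$$

where the sum is over the zeros of $\phi$.

Now $|\phi'(\lambda_i)|\ge(i-1)!\,(m-i)!/m^{m-1}\ge(2e)^{-m}$, so the residues at the $\lambda_i$ have norms $\lesssim30^m$. The residue at $\lambda$ is the coefficient of $\zeta^2$ in $\tau^{-1}/(z\phi_0^2)$. Its norm is $\lesssim\eta^{-3}(\lambda-2)^{-2m}\le81^m$. Since $|\phi(0)|\lesssim2^m$, we obtain

$$\|Z^{-1}\|\lesssim162^m.$$

Write $\tau^{-1}=\omega_0+\omega_1\zeta+\cdots$. By (19), $\phi_0q=\tau^{-1}Z+O(\zeta^3)$. Hence the second block of $\phi_0(A)R^{(k)}$ is

$$(b_2\omega_0+b_1\omega_1)Z=-\eta^{-2}g_3^{-T}g_2^Tg_3^{-T}Z.$$

Finally $\|\phi_0(A)\|\le\lambda^m$ and $\|Z\|\ge1/\|Z^{-1}\|$. Therefore

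$$\|R^{(k)}\|\gtrsim\frac{\eta^{-2}}{(162\lambda)^m}=\Big(\frac{400}{162}\Big)^m,$$

and this implies $\|R^{(k)}\|\ge2^{m+2}$ for large $m$. ∎

The CGS algorithm is usually thought to magnify the irregularities of the biconjugate gradient residuals. In this example, with $s=1$, the vector $q(A)R^{(0)}$ is exponentially large while $q(A)^2R^{(0)}$ is exponentially small.

## 7. REMARKS AND CONCLUSIONS

Table 1 lists the costs of reaching a bound proportional to $\varepsilon_{2k}$. The sweep adds no inner products, and it requires only that $2k$ matrices of order $s$ be saved.

**TABLE 1. COSTS OF A BOUND PROPORTIONAL TO $\varepsilon_{2k}$**

| Algorithm | Block products with $A$ | Block products with $A^T$ | Storage | Other operations |
|---|---|---|---|---|
| Block GMRES | $2k$ | none | $O(nks)$ | $O(nk^2s^2)$ |
| B-BCG and RS | $2k$ | $k$ | $O(ns+ks^2)$ | $O(nks^2)$ |
| CGS ($s=1$) | $2k$ | none | $O(n)$ | $O(nk)$ |

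The factor $\Theta^C$ delays convergence but does not change its rate. For convex $\Omega$ one has $\varepsilon_m(\Omega)\le3e^{-mg}$, where $g$ is the value at the origin of the Green function of the exterior of $\Omega$ with pole at infinity [2]. Under the hypotheses of Theorem 1, the relative residual is thus at most $\epsilon$, with probability at least $1-\delta$, when

$$2k\ge\frac{\log(3/\epsilon)+C\log\Theta}{g}.$$

We have not tried to make $C$ small, and the bounds should not be used to predict iteration counts for small problems.

Random perturbations have been used before to tame nonnormal matrices. Banks, Garza-Vargas, Kulkarni, and Srivastava [1] add a dense Gaussian matrix in order to obtain well conditioned eigenvectors. The perturbation in Theorem 2 has rank $s$, leaves the solution unchanged, and is used without any estimate of eigenvectors. Theorem 1 does not perturb the matrix at all.

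Several questions remain. We do not know whether the preconditioner can be omitted from Theorem 2, or the random initial guess from Theorem 1 when $s>1$. The theorems do not cover the customary choice $\bar R^{(0)}=R^{(0)}$, nor the reduction of the block size when the Krylov matrix loses rank. Theorem 3 concerns a single step and does not describe the rest of the convergence history. Above all, the analysis assumes exact arithmetic. Since the residual before the sweep can be very large, the attainable accuracy in finite precision needs separate study.
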